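# FLAT NORM MINIMIZERS AND THEIR RANDOM COVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E\subset\mathbb R^n$, $n\ge2$, be a bounded set of positive volume obtained by denoising a set with the multiscale flat norm. Let $R_N$ be the least radius for which the balls centered at $N$ i.i.d. uniform samples of $E$ cover $E$, and let $\omega_n$ be the volume of the unit ball. For domains with $C^2$ boundary it is known that $N\omega_nR_N^n/(|E|\log N)\to2-2/n$ almost surely. We ask whether denoising is enough to guarantee the same law.

We show that it is when $n\le10$, and that in every dimension $n\ge50$ it is not. The worst upper limit over all flat norm minimizers in $\mathbb R^n$ has order exactly $\sqrt n$. The proof rests on a geometric result: the smallest fraction of a ball about its vertex that a regular perimeter minimizing cone in $\mathbb R^m$ can occupy has order $m^{-1/2}$.

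**keywords:** Random covers, flat norm, area-minimizing cones, doubling.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent uniform samples of a bounded open set $E\subset\mathbb R^n$, $n\ge 2$, and let $\mathbb X_N=\{X_1,\dots,X_N\}$. We study
$$R_N=\sup_{x\in E}\operatorname{dist}(x,\mathbb X_N)\qquad\text{and}\qquad Y_N=\frac{N\omega_nR_N^n}{|E|\log N}.$$
If $\partial E$ is $C^2$, then $Y_N\to2-2/n$ almost surely [12]. We call this the *smooth law*.

Alvarado, Krishnamoorthy and Vixie [1] proposed to handle an irregular set by first replacing it with a minimizer of the multiscale flat norm. They carried this out in the plane, where minimizers have positive reach. In higher dimensions minimizers can be singular, and this raises a question. *Is a flat norm minimizer as easy to cover as a smooth domain, and if not, how much harder can it be?*

We state the answers here. Flat norm minimizers are always taken to be bounded and of positive volume (Definition 2.1).

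**Theorem 3.5.** *For every flat norm minimizer $E\subset\mathbb R^n$, almost surely*
$$2-\frac2n\le\liminf Y_N\le\limsup Y_N\le\max\Big\{2-\frac2n,\ (n-8)\sqrt{2\pi/n}\Big\}.$$
*In particular, the smooth law holds when $2\le n\le10$.*

**Theorem 4.2.** *For every $n\ge50$ there is a flat norm minimizer in $\mathbb R^n$ with $\liminf Y_N>2-2/n$ almost surely.*

Let $\kappa_n$ be the supremum, over all flat norm minimizers in $\mathbb R^n$, of the almost sure value of $\limsup Y_N$.

**Theorem 5.8.** *There is an absolute constant $c>0$ such that $c\sqrt n\le\kappa_n\le\sqrt{2\pi n}$ for all $n\ge2$.*

The upper bound is small compared with the constant $2^{n-1}/n$ of a cube [12], but it cannot be made independent of the dimension. We do not decide whether the smooth law holds for $11\le n\le49$.

The obstruction comes from singular points at which $E$ fills only a small part of each ball. For a cone $K\subset\mathbb R^m$, let $\theta(K)$ be the fraction of the unit ball that it occupies. We call $K$ *regular* if its boundary is smooth away from the vertex.

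**Theorem 5.7.** *Every regular minimizing cone $K\subset\mathbb R^m$ has $\theta(K)\ge1/\sqrt{2\pi m}$. There is an absolute constant $C$ such that, for every sufficiently large $m$, some regular minimizing cone in $\mathbb R^m$ has $\theta(K)\le C/\sqrt m$.*

We also obtain good partitions and a finite sample coverage bound for minimizers in every dimension, with no assumption on reach (Corollary 3.2).

### 1.1 Related work

The planar reach bound used in [1] is from [2]. Reznikov and Saff [14] estimated $R_N$ under lower bounds on the measure of balls. Penrose [12] proved the smooth law, and Penrose and Yang [13] extended it to manifolds with boundary. Penrose also showed that for convex polytopes the limit is decided by a competition between the dimension of a face and its solid angle. Our probabilistic arguments follow his packing and covering method, with the singular set in the role of a face. Flat norm minimizers need not be $C^2$ domains or polytopes.

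Volume density estimates for minimizers are classical [10]; the usual isoperimetric argument gives a constant that is exponentially small in $n$. Lemma 3.3 is a weak form of the quantitative stratification of Cheeger and Naber [4], for which we give a short direct proof.

Our cones are built by Kapouleas's linearized doubling method [6]. The configuration, with catenoidal bridges on a square lattice in the Clifford torus of $\mathbb S^3$, is due to Kapouleas and Zou [7]. They used it to construct minimal hypersurfaces of $\mathbb S^4$ and self-shrinkers in $\mathbb R^4$. Minimality of our cones comes from Lawlor's criterion [8]; see Cui [5] for a form of it much sharper than our Lemma 5.1.

The closest work on cones is by Zhang [16], who doubled $\mathbb S^2\times\mathbb S^d$ and applied Lawlor's criterion. He fixes the number of bridges and then takes $d$ beyond an unspecified threshold. His links also bound thin regions, so they should yield values of $\theta$ tending to zero, but without a rate. Our construction is uniform in the dimension. This lets the bridges shrink as fast as Lawlor's criterion permits, and gives the optimal order.

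## 2 Background

Open and closed balls are written $\mathbf U(x,r)$ and $\mathbf B(x,r)$. Put $\vartheta_n=\omega_{n-1}/(n\omega_n)$. We have $\omega_n/\omega_{n-1}=\int_{-\pi/2}^{\pi/2}\cos^nt\,dt\le\sqrt{2\pi/n}$, and the unit ball contains a double cone over its equatorial disk. Hence
$$1/\sqrt{2\pi n}\le\vartheta_n\le1/2.\tag{2.1}$$

### 2.1 The flat norm and its minimizers

For a bounded set $A$ of finite perimeter and $\lambda>0$, the multiscale flat norm of $\partial A$ is the minimum of $\operatorname{Per}(E)+\lambda|E\Delta A|$ over sets $E$ [11].

**Definition 2.1.** A **flat norm minimizer at scale $\lambda$** is a bounded set $E$ with $|E|>0$ that attains this minimum for some $A$.

By the triangle inequality, such a set satisfies
$$\operatorname{Per}(E)\le\operatorname{Per}(F)+\lambda|E\Delta F|\quad\text{for all }F.\tag{2.2}$$
Conversely, a bounded set of positive volume satisfying (2.2) is a minimizer for $A=E$.

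We use the following standard facts. The first two are in [10, Chapters 21, 26, 28], the third in [15, §17], and the fourth in [3]. Facts (F1) and (F3) also hold, with $\lambda=0$, for sets that locally minimize perimeter.

- **(F1)** We may take $E$ open, with $|\partial E|=0$ and $\partial E$ equal to the support of the perimeter measure. Then $\partial E$ is a $C^1$ hypersurface outside a closed singular set. That set is empty for $n\le7$ and has Hausdorff dimension at most $n-8$ otherwise.
- **(F2)** Minimizers $E_j$ at scales $\lambda_j\to0$ have a subsequence converging in $L^1_{\rm loc}$ to a local perimeter minimizer $F$, possibly trivial. Limits of points of $\partial E_j$ lie in $\partial F$. Near each regular point of $\partial F$, the $\partial E_j$ are graphs converging in $C^1$.
- **(F3)** The generalized mean curvature of $\partial E$ is at most $\lambda$ in norm. Thus $e^{\lambda s}s^{1-n}\operatorname{Per}(E;\mathbf U(x,s))$ is nondecreasing in $s$ for every $x$. It is at least $\omega_{n-1}$ if $x\in\partial E$.
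- **(F4)** A set that occupies exactly half the volume of a ball of radius $s$ has perimeter at least $\omega_{n-1}s^{n-1}$ inside the open ball.

By the Hewitt–Savage law, $\limsup Y_N$ is almost surely constant, so $\kappa_n$ is well defined.

### 2.2 Minimizing cones

**Definition 2.2.** A **regular minimizing cone** is an open cone $K\subset\mathbb R^m$ that locally minimizes perimeter and whose intersection with $\mathbb S^{m-1}$ has smooth nonempty boundary. Its **volume density** is $\theta(K)=|K\cap\mathbf U(0,1)|/\omega_m$.

The volume density of a cone equals its standard Gaussian measure. It is therefore unchanged by taking a product with a Euclidean space.

## 3 Density Estimates for Probabilistic Covers

We start with an estimate that takes the place of positive reach.

**Lemma 3.1.** *Let $E\subset\mathbb R^n$ be a flat norm minimizer at scale $\lambda$, or a local perimeter minimizer, in which case put $\lambda=0$. For all $x\in\overline E$ and $r>0$,*
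$$|E\cap\mathbf B(x,r)|\ge e^{-\lambda r}\vartheta_n\,\omega_nr^n.$$

*Proof.* Let $v(s)=|E\cap\mathbf U(x,s)|$ and $P(s)=\operatorname{Per}(E;\mathbf U(x,s))$. Comparison with $E\setminus\mathbf U(x,s)$ gives $P\le v'+\lambda v$ almost everywhere.

By (2.1) we may assume $v(r)<\frac12\omega_nr^n$. If $x\in\partial E$, put $s_0=0$. If $x\in E$, choose $s_0\in(0,r)$ with $v(s_0)=\frac12\omega_ns_0^n$. In both cases $v(s_0)\ge\omega_{n-1}s_0^n/n$. Moreover, (F3) and (F4) give $e^{\lambda s}P(s)\ge\omega_{n-1}s^{n-1}$ for $s>s_0$. Thus $(e^{\lambda s}v)'\ge\omega_{n-1}s^{n-1}$ almost everywhere on $(s_0,r)$, and we integrate. ∎

**Corollary 3.2.** *Let $E$ be a flat norm minimizer at scale $\lambda$, let $\delta>0$, and let $0<\epsilon\le1$. Then*
$$P\big(R_N\le(1+\epsilon)\delta\big)\ge1-M\exp\Big(-\frac{e^{-\lambda\delta}\omega_n\delta^n}{\sqrt{2\pi n}\,|E|}N\Big),\qquad M=\frac{\sqrt{2\pi n}\,e^{\lambda\delta}|E|}{\omega_n(\epsilon\delta/2)^n}.$$
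*Also, $E$ has a partition into sets of diameter at most $2\epsilon\delta$ and volume at least $|E|/M$.*

*Proof.* Take a maximal $\epsilon\delta$-separated subset $\mathcal N$ of $E$. By Lemma 3.1 and (2.1), its Voronoi cells in $E$ form the required partition, so $\mathcal N$ has at most $M$ points. If every ball $\mathbf B(x,\delta)$ with $x\in\mathcal N$ contains a sample, then $R_N\le(1+\epsilon)\delta$. Now apply Lemma 3.1 and the union bound. ∎

To find exact constants, we count the places where $E$ is noticeably smaller than a half-space. Fix $\epsilon\in(0,\frac12)$ and let
$$Z_r(E)=\big\{x\in\overline E:|E\cap\mathbf B(x,r)|<(\tfrac12-\epsilon)\omega_nr^n\big\}.$$

**Lemma 3.3.** *Let $E$ be a flat norm minimizer and $s>\max\{n-8,0\}$. For all small $r$, the set $Z_r(E)$ can be covered by $Cr^{-s}$ balls of radius $r$, where $C=C(E,s,\epsilon)$.*

*Proof.* We claim that some $\eta\in(0,1)$ has the following property. For each minimizer $E'$ at a scale at most $\eta$, there are finitely many balls, with radii $\rho_i\ge\eta$ and $\sum\rho_i^s\le\frac12$, that cover $Z_r(E')\cap\mathbf B(0,1)$ for all $r\le\eta$.

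If not, take counterexamples $E_j$ for $\eta=1/j$ and a limit $F$ as in (F2). By (F1), the singular points of $\partial F$ in $\mathbf B(0,1)$ are covered by finitely many open balls with $\sum\rho_i^s\le\frac12$. For large $j$ there are then $r_j\le1/j$ and points $x_j\in Z_{r_j}(E_j)\cap\mathbf B(0,1)$ outside these balls. Since $\operatorname{dist}(x_j,\partial E_j)\le r_j$, a subsequence converges to a regular point of $\partial F$. The $C^1$ convergence in (F2) gives $|E_j\cap\mathbf B(x_j,r_j)|\ge(\frac12-o(1))\omega_nr_j^n$, a contradiction.

Let $\lambda$ be the scale of $E$, and cover $\overline E$ by finitely many balls of radius $\eta/\lambda$. Whenever a ball has radius $\rho\ge r/\eta$, rescale it to unit size and replace it by the balls supplied by the claim. The new family still covers $Z_r(E)$, and the sum of the $s$-th powers of the radii does not increase. The new radii lie in $[\eta\rho,2^{-1/s}\rho]$, so the process stops with all radii in $[r,r/\eta)$. The final family therefore has at most $Cr^{-s}$ members. ∎

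**Lemma 3.4.** *Let $S\subset\overline E$ and $s,\theta>0$. Suppose that, for all small $r$, the set $S$ contains at least $cr^{-s}$ points at mutual distances greater than $2r$. Suppose also that $\sup_{x\in S}|E\cap\mathbf B(x,r)|\le(\theta+o(1))\omega_nr^n$ as $r\to0$. Then $\liminf Y_N\ge s/(n\theta)$ almost surely.*

*Proof.* Fix $0<a<s/(n\theta)$ and define $r=r_N$ by
$$N\omega_nr^n=a|E|\log N.\tag{3.1}$$
Let $V$ count those $r$-balls about the given points that contain no sample. Then $\mathbb EV\ge N^{s/n-a\theta-o(1)}$. The balls are disjoint and $1-p-p'\le(1-p)(1-p')$, so the events counted by $V$ are pairwise negatively correlated. Hence $\operatorname{Var}V\le\mathbb EV$, and
$$P(R_N\le r)\le P(V=0)\le1/\mathbb EV,$$
which decays like a power of $N$. Apply the Borel–Cantelli lemma along $N_j=\lceil b^j\rceil$ with $b>1$. Since $R_N$ is nonincreasing, $\liminf Y_N\ge a/b$. Let $b\downarrow1$ and $a\uparrow s/(n\theta)$. ∎

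**Theorem 3.5.** *For every flat norm minimizer $E\subset\mathbb R^n$, almost surely*
$$2-\frac2n\le\liminf Y_N\le\limsup Y_N\le\max\Big\{2-\frac2n,\ (n-8)\sqrt{2\pi/n}\Big\}.$$
*In particular, the smooth law holds when $2\le n\le10$.*

*Proof.* For the lower bound, apply Lemma 3.4 to a compact piece of regular boundary, with $s=n-1$ and $\theta=\frac12$.

For the upper bound, fix $s>\max\{n-8,0\}$ and $a>0$, and define $r$ by (3.1). Take a maximal $\epsilon r$-separated subset of $E$. For large $N$ we bound the volume of $E$ in the $r$-balls about its points as follows.

- At most $Cr^{-n}$ points are farther than $r$ from $\partial E$. For these the volume is $\omega_nr^n$.
- At most $Cr^{1-n}$ points are within $r$ of $\partial E$, by (F3) and $\operatorname{Per}(E)<\infty$. For those outside $Z_r(E)$ the volume is at least $(\frac12-\epsilon)\omega_nr^n$.
- At most $Cr^{-s}$ points lie in $Z_r(E)$, by Lemma 3.3. For these the volume is at least $(1-\epsilon)\vartheta_n\omega_nr^n$, by Lemma 3.1.

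Since $r^{-1}\le CN^{1/n}$, the union bound gives
$$P\big(R_N>(1+\epsilon)r\big)\le C\Big(N^{1-a}+N^{\frac{n-1}n-(\frac12-\epsilon)a}+N^{\frac sn-(1-\epsilon)\vartheta_na}\Big).$$
If $a>\max\{2-2/n,\ s/(n\vartheta_n)\}$ and $\epsilon$ is small, all three exponents are negative. Geometric subsequences, used as in Lemma 3.4, give $\limsup Y_N\le(1+\epsilon)^na$. Let $\epsilon$, $a$ and $s$ decrease to their limits, and use $1/(n\vartheta_n)\le\sqrt{2\pi/n}$.

Finally, $(n-8)\sqrt{2\pi/n}$ is less than $0.84$ for $n=9$ and less than $1.59$ for $n=10$. Both values are below $2-2/n$. ∎

## 4 Beyond the Smooth Law

We now place a given cone along a high-dimensional sphere in the boundary of a minimizer.

**Proposition 4.1.** *Let $K\subset\mathbb R^m$ be a regular minimizing cone and let $n>m$. There is a flat norm minimizer $E\subset\mathbb R^n$ for which, almost surely,*
$$\liminf Y_N\ge\frac{n-m}{n\,\theta(K)}.$$

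*Proof.* Truncate $K$ and round the corner. This gives an open set $D\Subset\mathbf U(0,4)$ that agrees with $K$ in $\mathbf U(0,2)$ and has smooth boundary away from $0$. On $\Pi=\{x_1>-5\}\subset\mathbb R^m$ let $W=(5+x_1)^{n-m}$. For a weight $f$, write $\operatorname{Per}_f(F)=\int_{\Pi} f\,d|\nabla1_F|$. Choose a smooth cutoff $\zeta$ with values in $[0,1]$, equal to $1$ on $\mathbf U(0,1)$ and supported in $\mathbf U(0,2)$.

Let $F$ have locally finite perimeter in $\Pi$, and let $V_t=\{\zeta W>t\}$. For almost every $t>0$, comparison of $K$ with $(F\cap V_t)\cup(K\setminus V_t)$ gives
$$\operatorname{Per}(D;V_t)\le\operatorname{Per}(F;V_t)+\mathcal H^{m-1}\big((D\Delta F)\cap\partial V_t\big).$$
Integrating in $t$ with the coarea formula, we get
$$\operatorname{Per}_{\zeta W}(D)\le\operatorname{Per}_{\zeta W}(F)+\int_{D\Delta F}|\nabla(\zeta W)|.$$
Next, extend the outer normal of $\partial D\setminus\mathbf U(0,1)$ to a smooth field $\nu$ with $|\nu|\le1$ and compact support in $\Pi$. The divergence theorem gives
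$$\operatorname{Per}_{(1-\zeta)W}(D)\le\operatorname{Per}_{(1-\zeta)W}(F)+\int_{D\Delta F}\big|\operatorname{div}((1-\zeta)W\nu)\big|.$$
Both integrands are bounded and compactly supported in $\Pi$. Adding the two inequalities, we find a $\lambda$, independent of $F$, such that
$$\operatorname{Per}_W(D)\le\operatorname{Per}_W(F)+\lambda\int_{D\Delta F}W.\tag{4.1}$$

Now revolve $D$:
$$E=\{(y,w)\in\mathbb R^{n-m+1}\times\mathbb R^{m-1}:(|y|-5,w)\in D\}.$$
For a set $E'\subset\mathbb R^n$ of finite perimeter and $\xi\in\mathbb S^{n-m}$, let $E'_\xi\subset\Pi$ be its slice by the half-space $\{y/|y|=\xi\}$. Then
$$|E\Delta E'|=\int\!\!\int_{D\Delta E'_\xi}W\,dx\,d\xi,\qquad\operatorname{Per}(E')\ge\int\operatorname{Per}_W(E'_\xi)\,d\xi.$$
The inequality follows by discarding the angular derivatives of smooth approximations of $1_{E'}$, and it is an equality for $E'=E$. Integrating (4.1) over $\xi$ proves (2.2).

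The boundary of $E$ contains the $(n-m)$-sphere $S=\{|y|=5,\ w=0\}$. At each point of $S$, the blow-up of $E$ is congruent to $K\times\mathbb R^{n-m}$, and the convergence is uniform by symmetry. Apply Lemma 3.4 with $s=n-m$ and $\theta=\theta(K)$. ∎

**Theorem 4.2.** *For every $n\ge50$ there is a flat norm minimizer in $\mathbb R^n$ with $\liminf Y_N>2-2/n$ almost surely.*

*Proof.* Lawson [9] proved that the cone
$$K=\{(x,y)\in\mathbb R^2\times\mathbb R^7:6|x|^2<|y|^2\}$$
is minimizing. For a uniform point of $\mathbb S^8$, the variable $|x|^2$ has the $\mathrm{Beta}(1,\frac72)$ distribution. Hence
$$\theta(K)=P(|x|^2<1/7)=1-(6/7)^{7/2}<0.417.$$
We have $(n-9)/0.417>2(n-1)$ for all $n\ge50$, so Proposition 4.1 applies. ∎

## 5 Lopsided Minimizing Cones

To reach the order $\sqrt n$ we need much thinner cones. Their links will consist of two nearby copies of $\mathbb S^3\times\mathbb S^{m-5}$ joined by bridges. In this section, $c$ and $C$ denote absolute positive constants.

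### 5.1 A criterion for minimality

The following is a crude form of Lawlor's criterion [8].

**Lemma 5.1.** *Let $\ell=m-1\ge8$, and let $\Gamma\subset\mathbb S^{m-1}$ be a closed embedded minimal hypersurface bounding an open set. Suppose $|A_\Gamma|\le\ell/8$ and the normal injectivity radius of $\Gamma$ is at least $4/\ell$. Then the cone $K$ over the open set is minimizing.*

*Proof.* Let $\nu$ be the outer normal and $a_i$ the principal curvatures of $\Gamma$. Near $\partial K$ use coordinates $r\xi+t\nu(\xi)$, with $r>0$ and $\xi\in\Gamma$. They are valid on a region slightly larger than $\{|s|\le4/\ell\}$, where $s=t/r$. The fields $\partial_r,\partial_t$ are orthonormal. The volume element is $r^{\ell-1}J\,dr\,dt\,d\xi$, with $J=\prod(1+sa_i)$.

Put $y=\ell^2s^2/16$ and $\Psi=r^\ell(1-y)_+/\ell$. Define
$$X=\frac{\Psi_r\,\partial_t-\Psi_t\,\partial_r}{r^{\ell-1}J}$$
where $y<1$, and $X=0$ elsewhere. Since $\Psi$ is locally Lipschitz, $X$ is divergence free in the sense of distributions away from $0$. It equals $\nu$ on $\partial K\setminus\{0\}$. For $y<1$,
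$$J^2|X|^2=\big(1-(1-2/\ell)y\big)^2+y/4\le1-y/2.$$
On the other hand, $|sa_i|\le\frac12$ and $\sum a_i=0$. Hence $\log J\ge-s^2|A_\Gamma|^2\ge-y/4$, and $J^2\ge1-y/2$.

Thus $|X|\le1$. Being bounded, $X$ is also divergence free across $0$, so it calibrates $\partial K$. ∎

### 5.2 Reduction to four dimensions

Let $q=m-5$. Write points of $\mathbb S^{m-1}$ as $(\sin\alpha\;x,\ \cos\alpha\;\xi)$, with $x\in\mathbb S^3$, $\xi\in\mathbb S^q$ and $0<\alpha<\pi/2$. Define $\alpha_0$ by $\tan^2\alpha_0=3/q$, and let $z=\int_{\alpha_0}^\alpha dt/\sin t$. The round metric becomes
$$\sin^2\alpha\,(dz^2+g_{\mathbb S^3})+\cos^2\alpha\;g_{\mathbb S^q}.$$

Give $\mathbb R\times\mathbb S^3$ the product metric. For a hypersurface $\Sigma\subset(-1,1)\times\mathbb S^3$, the area of $\Sigma\times\mathbb S^q$ is a constant times $\int_\Sigma\sin^3\alpha\cos^q\alpha$. So $\Sigma\times\mathbb S^q$ is minimal exactly when
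$$\mathcal M:=H+F_q(z)\,\nu_z=0,\qquad F_q=\cos\alpha\,(3-q\tan^2\alpha).\tag{5.1}$$
Here $\nu$ is a unit normal, $H=\operatorname{div}_\Sigma\nu$ and $\nu_z=\langle\nu,\partial_z\rangle$. Direct calculation gives
$$F_q(0)=0,\qquad F_q'(0)=-6\qquad\text{for every }q.$$
As $q\to\infty$, we have $F_q\to3-3e^{2z}$ smoothly on $[-1,1]$. Each derivative of $F_q$ is therefore bounded there, uniformly in $q\ge q_0$ for a fixed $q_0$. These are the only properties of $F_q$ that we use, and they make the construction uniform in the dimension.

### 5.3 The initial hypersurface

Regard $\mathbb S^3$ as a subset of $\mathbb C^2$, and let $T=\{|w_1|=|w_2|\}$ be the Clifford torus. For a large integer $k$, let
$$\Lambda=\big\{2^{-1/2}(e^{2\pi ia/k},e^{2\pi ib/k}):a,b\in\mathbb Z\big\}\subset T.$$
Let $G$ be the group generated by the rotation of either coordinate through $2\pi/k$, the conjugation of either coordinate, and the exchange of the coordinates. It acts transitively on $\Lambda$. The stabilizer of a point of $\Lambda$ fixes no nonzero tangent vector. From now on, $o(1)$ refers to $k\to\infty$.

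The function
$$\mathcal G(x,y)=\frac{\sin(\sqrt7(\pi-t))}{\sin(\sqrt7\pi)\sin t},\qquad t=\operatorname{dist}(x,y),$$
satisfies $(\Delta+6)\mathcal G(\cdot,y)=-4\pi\delta_y$ on $\mathbb S^3$. Near $t=0$, the difference $\mathcal G-1/t$ is a smooth function of $t$. With $\sigma$ the uniform probability measure on $T$, set
$$\Phi=-\sum_{p\in\Lambda}\mathcal G(\cdot,p),\qquad\psi=-\int_T\mathcal G(\cdot,p)\,d\sigma(p).$$

**Lemma 5.2.** *The function $\psi$ is continuous, equals a constant $\psi_0>0$ on $T$, and satisfies $\psi\ge\psi_0$.*

*Proof.* Continuity holds because $1/t$ is uniformly integrable on $T$. Constancy on $T$ follows from symmetry.

On each solid torus bounded by $T$, the function $|w_1|^2-|w_2|^2$ is a Dirichlet eigenfunction of one sign, with eigenvalue $8>6$. So $\Delta+6$ obeys the maximum principle there. We have $-(\Delta+6)(\psi-\psi_0)=6\psi_0$ off $T$. Thus $\psi\le\psi_0$ if $\psi_0\le0$, and $\psi\ge\psi_0$ if $\psi_0>0$. Integrating $(\Delta+6)\psi=4\pi\sigma$ gives $6\int\psi=4\pi$, which rules out the first case. ∎

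Let $d(x)=\operatorname{dist}(x,\Lambda)$, and let $\sum'$ denote a sum over $\Lambda$ omitting one point nearest to $x$. The remaining points are at distance at least $\max\{d(x),c/k\}$ from $x$. A ball of radius $t\ge c/k$ contains at most $Ck^2t^2$ points of $\Lambda$. Summing over dyadic shells gives
$$\sum\nolimits'\operatorname{dist}(x,p)^{-1-j}\le\begin{cases}Ck^2,&j=0,\\ Ck^2\log k,&j=1,\\ C_jk^2\max\{d(x),1/k\}^{1-j},&j\ge2.\end{cases}\tag{5.2}$$
Points within distance $t$ of $x$ contribute at most $Ck^2t$ to the first of these sums. Convergence of Riemann sums therefore gives
$$-\sum\nolimits'\mathcal G(x,p)=k^2\big(\psi(x)+o(1)\big)\quad\text{uniformly in }x.\tag{5.3}$$

The bridges are modeled on the catenoid $\mathcal C=\{|z|=\gamma(|x|)\}\subset\mathbb R\times\mathbb R^3$, where
$$\gamma(s)=\int_1^s\frac{dt}{\sqrt{t^4-1}}=h-\frac1s+O(s^{-5}),\qquad h=\gamma(\infty).$$
Let $\mu$ be the limit of $\Phi+1/d$ at a point of $\Lambda$. By (5.3), $\mu=k^2(\psi_0+o(1))$. Define
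$$\tau=h/\mu,\qquad\varphi=\tau^2\Phi,\qquad\beta=\tau^2d^{-2}+\tau\log k.$$
Then $\tau k^2\to h/\psi_0$. By (5.2) and (5.3),
$$\varphi=\tau\big(h\psi/\psi_0+o(1)\big)-\tau^2/d,\qquad|\nabla^j\varphi|\le C_jd^{1-j}\beta\quad(j\ge1).\tag{5.4}$$

Put $d_0=\tau^{4/5}$, so that $\tau\ll d_0\ll1/k$. Near $p\in\Lambda$ we have
$$\varphi=h\tau-\tau^2/d+O(\tau^2d+\tau^2k^3d^2).$$
Indeed, the terms of $\Phi$ coming from the other lattice points have total gradient zero at $p$, by symmetry, and total Hessian $O(k^3)$, by (5.2). Also $\tau\gamma(d/\tau)=h\tau-\tau^2/d+O(\tau^6d^{-5})$. In both expansions each derivative costs a factor $O(1/d)$. Therefore
$$\big|\nabla^j\big(\varphi-\tau\gamma(d/\tau)\big)\big|\le C_j\tau^2d_0^{-j}\quad\text{for }d_0\le d\le2d_0,\ j\ge0.\tag{5.5}$$

Let $\tilde\varphi$ equal $\tau\gamma(d/\tau)$ for $\tau\le d\le d_0$ and $\varphi$ for $d\ge2d_0$. In between, interpolate with a fixed smooth cutoff in $d/d_0$. By (5.4) and Lemma 5.2, $\tilde\varphi>0$ for $d>\tau$. Thus
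$$\Sigma_0=\{(z,x):d(x)\ge\tau,\ |z|=\tilde\varphi(x)\}$$
is a closed embedded hypersurface, independent of $q$. We orient it by the normal pointing out of $\{|z|<\tilde\varphi\}$. On $\Sigma_0$,
$$|z|\le C\tau,\qquad|\nabla z|\le C\beta,\qquad|A|\le C\beta/d.$$

For $x\in\Sigma_0$, take the intrinsic ball of radius $c\,d(x)$ about $x$ and dilate it by $1/d(x)$. These pieces have uniformly bounded geometry. Let $|u|_{j,x}$ be the $C^{j,1/2}$ norm of $u$ on the dilated piece, and define
$$\|u\|=\sup_x|u|_{2,x},\qquad\|f\|_*=\sup_x\frac{|f|_{0,x}}{\varrho(x)},\qquad\varrho=1+\tau^2d^{-4}.$$
Since $d\ge\tau$, we have
$$d^2\varrho\le C,\qquad d^{-2}\le\tau^{-1}\varrho,\qquad d^{-3}\le\tau^{-3/2}\varrho.\tag{5.6}$$
Let $\mathcal M(u)$ be the expression (5.1) evaluated on the normal graph of $u$ over $\Sigma_0$.

**Lemma 5.3.** *For large $k$ and all $q\ge q_0$, we have $\|\mathcal M(0)\|_*\le C\tau^{8/5}$.*

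*Proof.* All bounds below hold in the norms $|\cdot|_{0,x}$.

First let $d\le2d_0$, so that $\varrho\ge c\tau^{-6/5}$. Consider the hypersurface $|z|=\tau\gamma(d/\tau)$. Its principal curvatures are those of the Euclidean catenoid, except that a factor $1/d$ becomes $\cot d$. Hence $|H|=2\tau^2d^{-2}|\cot d-1/d|=O(\tau)$, and also $F_q(z)\nu_z=O(\tau)$. By (5.5), the interpolation adds $O(\tau^2d_0^{-2})=O(\tau^{2/5})$. The total is $O(\tau^{8/5}\varrho)$.

For $d\ge2d_0$, on the sheets $z=\pm\varphi$,
$$\mathcal M(0)=-\operatorname{div}\frac{\nabla\varphi}{\sqrt{1+|\nabla\varphi|^2}}\pm\frac{F_q(\pm\varphi)}{\sqrt{1+|\nabla\varphi|^2}}.$$
The linear part $-(\Delta+6)\varphi$ vanishes. By (5.4), the remainder is
$$O\big(\beta^3/d+\tau\beta^2\log k+\tau^2\log k\big)=O\big(\tau^6d^{-7}+\tau^2\varrho\log^3k\big).$$
Finally, $\tau^6d^{-7}\le\tau^4d_0^{-3}\varrho=\tau^{8/5}\varrho$. ∎

### 5.4 The linear problem

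**Lemma 5.4.** *Let $v$ be a bounded Jacobi field on $\mathcal C$, invariant under a subgroup of $O(3)$ that fixes no nonzero vector. On the upper end, with $s=|x|$:*

- *if $v$ is even in $z$, then $v=a\,(h-2/s+O(s^{-4}))$;*
- *if $v$ is odd in $z$, then $v=a\,(1+O(s^{-4}))$.*

*In both cases $a$ is a constant, and $a=0$ implies $v=0$.*

*Proof.* Expand $v$ in spherical harmonics on $\mathbb S^2$. The invariance removes degree $1$.

For degree $j\ge2$, the radial equation has a regular singular point at each end, with solutions of order $s^j$ and $s^{-j-1}$. A bounded coefficient $w$ therefore has $s^2w\to0$ at both ends. Horizontal translations show that $s^{-2}$ is a positive solution in degree $1$. So $s^2w$ satisfies an equation of the form
$$\Delta f+\langle B,\nabla f\rangle=(j(j+1)-2)s^{-2}f.$$
The maximum principle gives $w=0$.

Degree $0$ is spanned by the fields of dilation and vertical translation, which are even and odd respectively. On the upper end they are $(\gamma-s\gamma')/\sqrt{1+\gamma'^2}$ and $1/\sqrt{1+\gamma'^2}$, and these have the stated expansions. ∎

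Let $\mathcal L=\Delta_{\Sigma_0}+|A|^2+6$. This operator does not depend on $q$.

**Lemma 5.5.** *For large $k$, the operator $\mathcal L$ is an isomorphism from the $G$-invariant functions in $C^{2,1/2}(\Sigma_0)$ to those in $C^{0,1/2}(\Sigma_0)$. On these functions, $\|u\|\le C\|\mathcal Lu\|_*$.*

*Proof.* Since $\mathcal L$ is self-adjoint and elliptic, it suffices to prove the estimate. Schauder estimates and (5.6) give $\|u\|\le C(\sup|u|+\|\mathcal Lu\|_*)$. If the estimate fails, then along a sequence $k\to\infty$ there are invariant functions $u$ with
$$\sup|u|=1,\qquad\|u\|\le C,\qquad\|\mathcal Lu\|_*\to0.$$
As $\Sigma_0$ is symmetric under $z\mapsto-z$, we may assume that they are all even or all odd.

**Step 1.** Dilate a bridge by $1/\tau$. A subsequence of the functions converges in $C^2_{\rm loc}$ to a field $v$ as in Lemma 5.4. On the upper end,
$$v=v_\infty-b/s+O(s^{-4}),$$
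where $(v_\infty,b)=(ah,2a)$ in the even case and $(v_\infty,b)=(a,0)$ in the odd case. The error term may be differentiated.

**Step 2.** Fix $R\ge2$, and view $u$ on the upper sheet as a function on $\{d>\tau\}\subset\mathbb S^3$. Let $\chi$ be a fixed smooth function of $d/(R\tau)$, equal to $0$ for $d\le R\tau$ and to $1$ for $d\ge2R\tau$. With the Laplacian of $\mathbb S^3$, write
$$(\Delta+6)(\chi u)=f_1+f_2,\qquad f_1=\chi(\Delta+6)u,\qquad f_2=2\langle\nabla\chi,\nabla u\rangle+u\Delta\chi.$$
Then $\chi u(x)=-\frac1{4\pi}\int\mathcal G(x,y)(f_1+f_2)(y)\,dy$.

On $\{d\ge R\tau\}$, the difference between $\mathcal Lu$ and $(\Delta+6)u$ is
$$O(\beta^2/d^2)=O\big(\tau^4d^{-6}+\tau^2d^{-2}\log^2k\big).$$
By (5.6), it follows that $|f_1|\le(CR^{-2}+o(1))\varrho$. For each $p\in\Lambda$,
$$\int_{\operatorname{dist}(y,p)\ge\tau}\frac{\tau^2\operatorname{dist}(y,p)^{-4}}{\operatorname{dist}(x,y)}\,dy\le\frac{C\tau}{\max\{\tau,\operatorname{dist}(x,p)\}}.$$
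Summing with (5.2) gives $\int_{d\ge\tau}|\mathcal G(x,\cdot)|\varrho\le C$. So $f_1$ contributes at most $CR^{-2}+o(1)$ to $\chi u$.

**Step 3.** The function $f_2$ is supported in one annulus about each lattice point. On each annulus $\int|f_2|\le CR\tau$. By invariance, $I=\int f_2=\int\langle\nabla\chi,\nabla u\rangle$ is the same on all of them. Step 1 gives
$$I/\tau\to4\pi b+O(R^{-3}).$$

Let $d(x)\ge4R\tau$. The nearest annulus contributes $O(R\tau/d(x))$ to $u(x)$. On the other annuli, replace $\mathcal G(x,y)$ by $\mathcal G(x,p)$. By (5.2), the total cost is $O(R^2\tau^2k^2\log k)=o(1)$. By (5.3), these annuli then contribute $\frac I{4\pi}k^2(\psi(x)+o(1))$. Since $\tau k^2\to h/\psi_0$, we obtain
$$\Big|u(x)-bh\frac{\psi(x)}{\psi_0}\Big|\le\frac C{R^2}+\frac{CR\tau}{d(x)}+o(1)\quad\text{uniformly for }d(x)\ge4R\tau.\tag{5.7}$$

**Step 4.** Evaluate (5.7) where $d(x)=S\tau$. Let $k\to\infty$, then $S\to\infty$, and then $R\to\infty$. The result is $v_\infty=bh$. This says $ah=2ah$ in the even case and $a=0$ in the odd case. Hence $v=0$ and $b=0$.

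Now choose $R$ and then $S\ge4R$ so that (5.7) gives $|u|\le\frac12$ on $\{d\ge S\tau\}$ for large $k$. On $\{d\le S\tau\}$ we have $u\to0$ uniformly, because $v=0$. This contradicts $\sup|u|=1$. ∎

### 5.5 The cones and their random covers

**Proposition 5.6.** *There is $k_0$ such that, for all $k\ge k_0$ and all $q\ge q_0$, equation (5.1) has a smooth closed embedded solution $\Sigma$ bounding a region $\Omega\subset\{|z|\le C\tau\}$. In the metric*
$$g'=(\sin\alpha/\sin\alpha_0)^2(dz^2+g_{\mathbb S^3}),$$
*it satisfies $|A_\Sigma|\le C/\tau$ and has normal injectivity radius at least $c\tau$.*

*Proof.* Write $\mathcal M(u)=\mathcal M(0)-\mathcal Lu+\mathcal Eu+Q(u)$, where $-\mathcal L+\mathcal E$ is the derivative at $0$. In $\mathbb R\times\mathbb S^3$ we have $\operatorname{Ric}(\nu,\nu)=2|\nabla z|^2$ and $\nu_z^2=1-|\nabla z|^2$. The variation formulas for $H$ and $\nu$ then give
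$$\mathcal Eu=\big(6+F_q'(z)-(2+F_q'(z))|\nabla z|^2\big)u-F_q(z)\langle\nabla z,\nabla u\rangle.$$
Both $|6+F_q'(z)|_{0,x}$ and $|F_q(z)|_{0,x}$ are $O(\tau\log k)$. Also $\beta^2\le C\tau^2\varrho\log^2k$ and $\beta/d\le C\varrho\log k$. Hence
$$\|\mathcal Eu\|_*\le C\tau\log^2k\,\|u\|.$$

On the dilated piece about $x$, the quantity $d(x)\mathcal M(u)$ is a smooth function of $u/d(x)$ and its first two derivatives. The bounds on this function are independent of $x$, $k$ and $q$. For $\|u\|,\|u'\|\le c\tau$, it follows that
$$|Q(u)-Q(u')|_{0,x}\le Cd(x)^{-3}(\|u\|+\|u'\|)\|u-u'\|.$$
By (5.6),
$$\|Q(u)-Q(u')\|_*\le C\tau^{-3/2}(\|u\|+\|u'\|)\|u-u'\|.$$
Consider the map $u\mapsto\mathcal L^{-1}(\mathcal M(0)+\mathcal Eu+Q(u))$ on invariant functions. By Lemmas 5.3 and 5.5, for large $k$ it preserves a ball $\{\|u\|\le C_1\tau^{8/5}\}$. Its Lipschitz constant there is $O(\tau^{1/10})$. Let $\Sigma$ be the normal graph of the fixed point. It solves (5.1), and it is smooth by elliptic regularity.

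Take any sequence with $k\to\infty$ and $q\ge q_0$, choose a point of each $\Sigma_0$, and dilate about it by $1/\tau$. Both the product metric and $g'$ converge smoothly to the Euclidean metric. By (5.4) and Lemma 5.2, a subsequence of the dilated $\Sigma_0$ converges in $C^2_{\rm loc}$, with multiplicity one, either to a catenoid or to two parallel hyperplanes at distance at least $2h$. The same is true of $\Sigma$, because $\|u\|=o(\tau)$.

Each such limit is embedded. So $\Sigma$ is embedded for large $k$, and no sequence can have $\tau|A_\Sigma|\to\infty$ or normal injectivity radius $o(\tau)$. The region $\Omega$ is the corresponding perturbation of $\{|z|<\tilde\varphi\}$. ∎

**Theorem 5.7.** *Every regular minimizing cone $K\subset\mathbb R^m$ has $\theta(K)\ge1/\sqrt{2\pi m}$. There is an absolute constant $C$ such that, for every sufficiently large $m$, some regular minimizing cone in $\mathbb R^m$ has $\theta(K)\le C/\sqrt m$.*

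*Proof.* The lower bound is Lemma 3.1 with $\lambda=0$, together with (2.1).

Let $q=m-5$, and let $\Gamma=\Sigma\times\mathbb S^q\subset\mathbb S^{m-1}$ be the minimal hypersurface given by Proposition 5.6. On the first factor the round metric is $\sin^2\alpha_0\,g'$, and $\sin^2\alpha_0=3/(q+3)$. The $q$ principal curvatures along $\mathbb S^q$ are at most $\tan\alpha\le C/\sqrt q$ in size. Normal geodesics of $\Gamma$ keep the $\mathbb S^q$ coordinate fixed. Therefore
$$|A_\Gamma|\le C\sqrt m/\tau,$$
and the normal injectivity radius of $\Gamma$ is at least $c\tau/\sqrt m$.

It follows that Lemma 5.1 applies whenever $\tau\ge C_2/\sqrt m$, for an absolute constant $C_2$. Since $\tau k^2\to h/\psi_0$, for every large $m$ we can choose $k\ge k_0$ with
$$C_2/\sqrt m\le\tau\le2C_2/\sqrt m.$$
The cone $K$ over $\Omega\times\mathbb S^q$ is then minimizing.

For a uniform point of $\mathbb S^{m-1}$, the coordinate $z$ has density proportional to $\sin^4\alpha\cos^q\alpha$. The logarithmic derivative of this density is $F_q+\cos\alpha$, which is uniformly bounded on $[-1,1]$. So the density itself is uniformly bounded there. Hence
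$$\theta(K)\le P(|z|\le C\tau)\le C'/\sqrt m.\qquad∎$$

**Theorem 5.8.** *There is an absolute constant $c>0$ such that $c\sqrt n\le\kappa_n\le\sqrt{2\pi n}$ for all $n\ge2$.*

*Proof.* Theorem 3.5 gives $1\le\kappa_n\le\sqrt{2\pi n}$. For large $n$, apply Proposition 4.1 to the cone of Theorem 5.7 with $m=\lfloor n/2\rfloor$. The resulting minimizer has
$$\liminf Y_N\ge\frac1{2\theta(K)}\ge c\sqrt n$$
almost surely. Decreasing $c$ takes care of the remaining dimensions. ∎

## 6 Discussion

The first dimension in which some flat norm minimizer violates the smooth law lies between $11$ and $50$. We do not know its value. By Proposition 4.1, a counterexample in dimension $n$ would follow from any regular minimizing cone in $\mathbb R^m$ with $\theta(K)<(n-m)/(2n-2)$. In the other direction, Lemma 3.1 uses minimality only inside one ball. An estimate for minimizers in all of $\mathbb R^n$ might extend Theorem 3.5 beyond dimension $10$.

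Theorem 5.8 leaves open whether $\kappa_n/\sqrt n$ converges. We also do not know whether $Y_N$ converges for every minimizer. Near its singular set a minimizer may look different at different scales, and the covering radius could detect this.
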